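# A Giné–Zinn theorem for self-normalised processes and empirical likelihood tubes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider an i.i.d. sample and a countable family of $\mathbb R^p$-valued estimating functions that are uniformly not concentrated on hyperplanes. No moment is assumed. We prove that a functional Wilks theorem holds for the empirical likelihood process if and only if it holds for the self-normalised process, and if and only if the estimating functions are centred and satisfy a Donsker condition after each linear combination has been divided by its own norming constant. For centred estimating functions, this is also equivalent to a property of one real statistic: asymptotically and in probability, the bootstrap supremum exceeds $u^2$ with probability at most $\exp(-u^2/2+o(u))$. That property alone therefore gives bootstrap confidence tubes their nominal asymptotic coverage. It holds almost surely if and only if the variances are finite and the standardised class is Donsker with a square integrable envelope.

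## 1 Introduction and main results

### 1.1 Introduction

The bootstrap theory of the empirical process rests on two equivalences of Giné and Zinn [5]. Under measurability conditions, the bootstrap central limit theorem holds in probability exactly for Donsker classes. It holds almost surely exactly for Donsker classes whose centred envelope is square integrable.

Confidence tubes for a functional parameter are often built from other processes, in which each coordinate is normalised by the data. The main example is Owen's empirical likelihood [11], whose bootstrap calibration in finite dimension is studied in [7]. Varron [15] constructed empirical likelihood tubes and showed that they are governed by a self-normalised process. In [16] he proved a continuous mapping theorem in order to bootstrap that process. These results give sufficient conditions, among them a Donsker assumption and a lower bound on the covariance determinants. They leave open how far the method extends. Self-normalisation damps large observations, so the method might conceivably work for classes that are far from Donsker.

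For a single estimating function, converses are known. Giné, Götze and Mason [4] proved that Student's statistic is asymptotically standard normal only for centred laws in the domain of attraction of the normal law. Giné and Götze [3] treated symmetric random vectors, and Wang and Zhou [17] recently settled the general multivariate case. Mason and Shao [10] obtained the scalar bootstrap counterpart, and Peng [12] studied empirical likelihood under heavy tails.

In this article we prove converses for infinite families. The difficulty is that a random normalisation could hide, at indices depending on the sample, both the influence of single observations and the local oscillations of the empirical process. We show that it hides neither. For the bootstrap we do not need to assume that any process converges: a tail bound for the bootstrap supremum suffices.

### 1.2 The probabilistic framework

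Let $X_1,X_2,\dots$ be i.i.d. with law $P$ and empirical measure $P_n$, and write $Pf=\int f\,dP$. Let $\mathfrak T$ be a countable set, and let $\|\cdot\|$ denote the sup norm over $\mathfrak T$. For each $t\in\mathfrak T$ let $m_t$ be a measurable $\mathbb R^p$-valued function. Countability plays the role of the separability assumption of [16, §2]. Our only other standing assumption is
$$\pi:=\inf\{P(\lambda^\top m_t\ne0):\ t\in\mathfrak T,\ \lambda\neq0\}>0. \tag{ND}$$
It holds, for instance, if each $m_t(X_1)$ has a density. It allows the variances to be infinite or arbitrarily small.

Put $V_t=\{\lambda^\top m_t:\lambda\in\mathbb R^p\}$, $\mathcal H=\bigcup_tV_t$ and $Z_n(h)=\sum_{i\le n}h(X_i)$. The empirical log-likelihood ratio for the equation $Pm_t=0$, in its usual dual form, and the squared self-normalised sum are
$$\ell_n(t)=2\sup_{h\in V_t}\sum_{i\le n}\log(1+h(X_i)),\qquad Q_n(t)=\sup_{h\in V_t}\frac{Z_n(h)^2}{Z_n(h^2)}.$$
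Here $\log x=-\infty$ for $x\le0$, and $0/0=0$.

Let $X_1^*,\dots,X_n^*$ be drawn independently from $P_n$, and let $\mathbb P^*$ denote probability given the data. Put
$$Z_n^*(h)=\sum_{j\le n}(h(X_j^*)-P_nh),\qquad \sigma_n(h)^2=\sum_{i\le n}(h(X_i)-P_nh)^2,$$
$$\ell_n^*(t)=2\sup_{h\in V_t}\sum_{j\le n}\log(1+h(X_j^*)-P_nh),\qquad Q_n^*(t)=\sup_{h\in V_t}\frac{Z_n^*(h)^2}{\sigma_n(h)^2}.$$
For one sample and a linear functional, the processes $\mathcal W_n$ and $\mathcal W_n^{Boot}$ of [16] equal $Q_n/(1-Q_n/n)$ and $Q_n^*$ wherever the empirical covariance is invertible.

We use three definitions.

- Processes $Y_n$ indexed by sets $S_n$ are *finitely approximable* if for each $\varepsilon>0$ there is $k$ such that, for all large $n$, some nonrandom partition $(S_{n,j})$ of $S_n$ into at most $k$ cells satisfies
$$\mathbb P\Big(\max_j\sup_{s,s'\in S_{n,j}}|Y_n(s)-Y_n(s')|>\varepsilon\Big)<\varepsilon .$$
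An infinite value counts as an infinite oscillation.

- Processes $Y_n$ indexed by $\mathfrak T$ have the *Wilks property* if they are finitely approximable and $Y_n(t_n)\to_{\mathcal L}\chi_p^2$ for every sequence $(t_n)$. Weak convergence in $\ell^\infty(\mathfrak T)$ to a tight limit with $\chi^2_p$ marginals implies this property [14, Theorem 1.5.6]. Such convergence is understood to include $\mathbb P(\|Y_n\|<\infty)\to1$.

- Bootstrap statistics $Y_n^*$ have *chi-square type tails* in probability (resp. almost surely) if there is a nonrandom function $\varphi$, with $\varphi(u)=o(u)$ as $u\to\infty$, such that for each $u>0$
$$\big(\mathbb P^*(Y_n^*>u^2)-e^{-u^2/2+\varphi(u)}\big)_+\to0$$
in probability (resp. almost surely).

### 1.3 A general characterisation

For $n>1/\pi$ and $h\in\mathcal H\setminus\{0\}$ there is a unique $b=b_n(h)>0$ with $nP(h^2\wedge b^2)=b^2$. The normalised class and its envelope are
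$$\mathcal H_n=\{h/b_n(h):h\in\mathcal H\setminus\{0\}\}=\{h\in\mathcal H:\ nP(h^2\wedge1)=1\},\qquad F_n=\sup_{h\in\mathcal H_n}|h|.$$
Our self-normalised Donsker condition is the following.

**(SD)** Each $m_t$ is integrable with $Pm_t=0$; $nP(F_n>\varepsilon)\to0$ for each $\varepsilon>0$; and the processes $(Z_n(h))_{h\in\mathcal H_n}$ are finitely approximable.

This condition involves only linear statistics and nonrandom norming. For a single $t$ it says that $m_t(X_1)$ is centred and in the generalised domain of attraction of the normal law [6]. In that case the equivalence of (a) and (c) below is the theorem of [17].

**Theorem 1** *Let $\mathfrak T$ be countable and assume (ND). The following are equivalent.*

*(a) Condition (SD) holds.*

*(b) The processes $\ell_n$ have the Wilks property.*

*(c) The processes $Q_n$ have the Wilks property.*

*(d) $Pm_t=0$ for all $t$, and $\|\ell_n^*\|$ has chi-square type tails in probability.*

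*(e) $Pm_t=0$ for all $t$, and $\|Q_n^*\|$ has chi-square type tails in probability.*

*In that case $\|\ell_n-Q_n\|\to0$ in probability. Moreover, if $Y_n^*$ is $\|\ell_n^*\|$ or $\|Q_n^*\|$, and $c_n^*(\alpha)$ is its bootstrap quantile of order $1-\alpha\in(0,1)$, then*
$$\sup_x\big|\mathbb P^*(Y_n^*\le x)-\mathbb P(\|\ell_n\|\le x)\big|\to0\ \text{ in probability},\qquad \mathbb P\big(\|\ell_n\|\le c_n^*(\alpha)\big)\to1-\alpha. \tag{1}$$

**Remark.** We do not claim that (1) fails whenever (SD) fails. Bands with diverging critical values can be valid for other reasons [2]. We also treat only one sample and exact estimating functions, not the nonlinear multisample functionals of [15, 16].

### 1.4 Finite variances and the almost sure bootstrap

When the $m_t$ are centred and square integrable, define the standardised class and its envelope by
$$\mathcal F=\{h\in\mathcal H:Ph^2=1\},\qquad F=\sup_{f\in\mathcal F}|f|.$$
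The next result says that dividing by the empirical standard deviation produces a limit process for exactly the same classes as dividing by the true one.

**Theorem 2** *Let $\mathfrak T$ be countable, assume (ND), and suppose that $Pm_t=0$ and $P|m_t|^2<\infty$ for all $t$. Each of the following is equivalent to (SD):*

*(i) $\mathcal F$ is $P$-Donsker;*

*(ii) $\ell_n$ converges weakly in $\ell^\infty(\mathfrak T)$ to a tight limit;*

*(iii) $Q_n$ converges weakly in $\ell^\infty(\mathfrak T)$ to a tight limit.*

*Both limits are then $t\mapsto\sup_{f\in\mathcal F\cap V_t}\mathbb G(f)^2$, where $\mathbb G$ is the $P$-Brownian bridge.*

In the almost sure version, finiteness of the variances is a conclusion.

**Theorem 3** *Let $\mathfrak T$ be countable, assume (ND), and suppose that $Pm_t=0$ for all $t$. Let $Y_n^*$ be $\|\ell_n^*\|$ or $\|Q_n^*\|$. Then $Y_n^*$ has chi-square type tails almost surely if and only if all the $m_t$ are square integrable, $\mathcal F$ is $P$-Donsker and $PF^2<\infty$. In that case the bootstrap law of $Y_n^*$ converges weakly, almost surely, to the law of $\sup_{\mathcal F}\mathbb G^2$.*

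## 2 Statistical applications: tubes for a mean trajectory

Let $\theta_0(t)=Pf_t$ and $m_t=f_t-\theta_0(t)$. The bootstrap statistics do not involve $\theta_0$. The tube consists of the trajectories $\theta$ for which $\|\ell_n\|$, computed from $f_t-\theta(t)$, is at most $c_n^*(\alpha)$. Its coverage is the probability appearing in (1).

Our first example concerns a Laplace transform near the origin. The variance vanishes there, so the determinant condition of [15, 16] fails. Although the estimating functions are uniformly bounded, the answer depends on a moment of the data.

**Proposition 1** *Let $X\ge0$ be nonconstant, $\mathfrak T=\mathbb Q\cap(0,1]$ and $m_t(x)=e^{-tx}-\mathbb Ee^{-tX}$. Then (ND) holds, and the conditions of Theorem 1 hold if and only if $\mathbb EX^2<\infty$. In that case those of Theorem 3 hold too.*

In the second example every coordinate has infinite variance.

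**Proposition 2** *Let $R,\Theta,U$ be independent, with $\mathbb P(R>x)=x^{-2}$ for $x\ge1$, $\Theta$ a uniform angle and $\mathbb EU^2<\infty$. Let $m_t=R\cos(\Theta+tU)$ for $t\in\mathbb Q\cap[0,1]$. Then (ND) and the conditions of Theorem 1 hold, but those of Theorem 3 fail.*

## 3 Proofs

Throughout, $C$ denotes a constant, $\zeta$ is standard normal, and $(r_i)$ are Rademacher variables independent of everything else. Since $\mathcal H$ is a countable union of finite-dimensional spaces, the suprema below can be restricted to countable dense subsets. They are therefore measurable, and near maximisers can be chosen measurably. We freely use symmetrisation and the contraction principle [9, Lemma 6.3 and Theorem 4.12].

### 3.1 Proof of Theorem 1

#### 3.1.1 Preliminary results on triangular arrays

In this subsection the sample space, the law $P$ and the spaces $V_t$ (of dimension at most $p$) may depend on $n$, and $n$ may run along a subsequence. We assume that $\mathcal H\neq\{0\}$ and that $nP(h\ne0)>1$ for every nonzero $h\in\mathcal H$. Each nonzero $h$ is then a positive multiple of an element of the symmetric set $\mathcal H_n$.

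Write $\bar h=(h\wedge1)\vee(-1)$ and consider the conditions:

**(N1)** $\sup_{h\in\mathcal H_n}nP(|h|>\varepsilon)\to0$ for all $\varepsilon>0$;

**(N2)** $\sup_{h\in\mathcal H_n}|nP\bar h|\to0$;

**(E)** $nP(F_n>\varepsilon)\to0$ for all $\varepsilon>0$.

**Lemma 1** *If $\limsup_n\mathbb P(\|\ell_n\|>u^2)\le e^{-u^2/2+o(u)}$ as $u\to\infty$, then (N1) and (N2) hold.*

**Proof:** Put $M_n=\|\ell_n\|/2$. By Fatou's lemma, as $K\to\infty$,
$$\limsup_n\mathbb Ee^{M_n\wedge K}=1+\limsup_n\int_0^Ke^x\,\mathbb P(M_n>x)\,dx\le e^{o(\sqrt K)}. \tag{2}$$
Fix $\eta>0$ and $u\ge1$. For $h\in\mathcal H_n$ let $\psi_h=(u\bar h)\vee(-1)$. Then $0\le1+\psi_h\le(1+uh)_+$ and $nP\psi_h^2\le u^2$. In particular $Y=\prod_{i\le n}(1+\psi_h(X_i))\le e^{M_n}$.

Suppose that $nP\psi_h\ge\eta u$, and put $d=\eta u/2$. For $n$ large in terms of $\eta u$, we have $\mathbb EY\ge e^d$. Also
$$\mathbb EY^2/(\mathbb EY)^2\le(1+u^2/n)^n\le e^{u^2}.$$
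Apply the inequality $y\wedge k\ge y-y^2/(4k)$ with $y=e^dY/\mathbb EY\le e^{M_n}$ and $k=e^{u^2+d}$. This gives
$$\mathbb Ee^{M_n\wedge(u^2+d)}\ge\tfrac34e^{\eta u/2}.$$
If $u$ is large enough, (2) excludes this for all large $n$. Then $nP\psi_h<\eta u$ for every $h\in\mathcal H_n$.

Since $\psi_h\ge u\bar h$ and $\mathcal H_n$ is symmetric, (N2) follows. Since $\psi_h+\psi_{-h}=(u|\bar h|-1)_+$, we also get $(u\varepsilon-1)\,nP(|h|>\varepsilon)\le2\eta u$ for $\varepsilon\le1$. This gives (N1). □

Under (E) and (N2), choose $\varepsilon_n\to0$ with $nP(F_n>\varepsilon_n)\to0$ and set
$$h^\circ=h1_{\{F_n\le\varepsilon_n\}}-P(h1_{\{F_n\le\varepsilon_n\}}).$$
Uniformly on $\mathcal H_n$, the subtracted constant is $o(1/n)$, $|h^\circ|\le2\varepsilon_n$ and $nP(h^\circ)^2\to1$. Thus $\sup_{\mathcal H_n}|Z_n(h)-Z_n(h^\circ)|\to0$ in probability. By Lindeberg's theorem, any fixed number of the variables $Z_n(h^\circ)$, with $h\in\mathcal H_n$ depending on $n$, converge jointly to a centred Gaussian vector with unit variances along any subsequence on which their covariances converge.

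For $g,h\in\mathcal H_n$ put $\rho_n(g,h)^2=nP(h^\circ-g^\circ)^2$, and define
$$R_n=\mathbb E\sup_{\mathcal H_n}|Z_n(h^\circ)|,\qquad\omega_n(\delta)=\mathbb E\sup_{\rho_n(g,h)\le\delta}Z_n(h^\circ-g^\circ),$$
$$\omega(\delta)=\limsup_n\omega_n(\delta),\qquad\omega=\lim_{\delta\downarrow0}\omega(\delta).$$
Symmetrisation and contraction give
$$\mathbb E\sup_{g,h\in\mathcal H_n}\big|Z_n((h^\circ-g^\circ)^2)-\rho_n(g,h)^2\big|\le C\varepsilon_nR_n. \tag{3}$$
For a class $\mathcal G$ of centred functions, the variance of $\sup_{\mathcal G}Z_n(f)$ is at most $\mathbb E\sup_{\mathcal G}Z_n(f^2)+\sup_{\mathcal G}nPf^2$ [1, Theorem 11.1]. Hence, if $\mathcal G$ consists of differences $h^\circ-g^\circ$ with $\rho_n(g,h)\le\delta$,
$$\operatorname{Var}\sup_{f\in\mathcal G}Z_n(f)\le2\delta^2+C\varepsilon_nR_n. \tag{4}$$
The same bound holds with $\sum_ir_if(X_i)$ in place of $Z_n(f)$.

We also record the usual Taylor argument.

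**(T)** If, uniformly in a parameter, $\max_i|z_i|=o_{\mathbb P}(1)$, $\sum z_i^2=1+o_{\mathbb P}(1)$ and $\sum z_i=O_{\mathbb P}(1)$, then uniformly $2\sup_{s\in\mathbb R}\sum\log(1+sz_i)=(\sum z_i)^2+o_{\mathbb P}(1)$.

Indeed, the sum equals $s\sum z_i-s^2/2+o_{\mathbb P}(1)$ for $|s|\le K$. By concavity, the supremum is attained in $[-K,K]$ once the values at $\pm K$ are negative.

**Lemma 2** *Assume (E) and (N2). If one of $\|\ell_n\|$, $\|Q_n\|$, $\sup_{\mathcal H_n}|Z_n|$ is $O_{\mathbb P}(1)$, then $R_n=O(1)$. If $R_n=O(1)$, then $\sup_{\mathcal H_n}|Z_n(h^2)-1|\to0$ in probability and, uniformly in $t$,*
$$\ell_n(t)=Q_n(t)+o_{\mathbb P}(1)=\sup_{h\in\mathcal H_n\cap V_t}Z_n(h)^2+o_{\mathbb P}(1). \tag{5}$$
*In that case, for each $\delta>0$ there is $N(\delta)$ such that $(\mathcal H_n,\rho_n)$ has a $\delta$-net of at most $N(\delta)$ points for all large $n$.*

**Proof:** Suppose that $R_n\to\infty$ along a subsequence. Taking $g=-h$ in (3) and (4) yields
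$$\sup_{\mathcal H_n}Z_n(h)=(1+o_{\mathbb P}(1))R_n,\qquad\sup_{\mathcal H_n}Z_n(h^2)=o_{\mathbb P}(R_n).$$
Since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, all three statistics then tend to infinity in probability.

If $R_n=O(1)$, the assertion on $Z_n(h^2)$ follows from (3), and (5) follows from (T). Finally, suppose that for infinitely many $n$ there are $k$ points at mutual distances at least $\delta$. A subsequential Gaussian limit $(G_j)_{j\le k}$ has $\mathbb E\max G_j\le\limsup R_n$. Sudakov's inequality $\delta\sqrt{\log k}\le C\,\mathbb E\max G_j$ [9, Theorem 3.18] then bounds $k$. □

**Lemma 3** *Let $\mathcal H$ be a single space of dimension $p$ satisfying (N1). Then (E) holds. There is a basis $e=(e_1,\dots,e_p)^\top$, depending on $n$, such that $|\lambda|\to1$ uniformly over $\lambda^\top e\in\mathcal H_n$ and, in probability,*
$$\max_{i\le n}|e(X_i)|\to0,\qquad Z_n(ee^\top)\to I_p .$$
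*Moreover, (N2) holds if and only if $Q_n\to_{\mathcal L}\chi^2_p$. In that case $Z_n(e)\to_{\mathcal L}N(0,I_p)$ and $\ell_n\to_{\mathcal L}\chi^2_p$.*

**Proof:** The set $\mathcal H_n$ is closed. It is bounded by Fatou's lemma, because $nP(h\neq0)>1$ for $h\ne0$. Choose $g_1,\dots,g_p\in\mathcal H_n$ with maximal absolute determinant. By Cramer's rule $F_n\le\sum_j|g_j|$, which gives (E).

The quadratic form $nP(h^21_{\{F_n\le\varepsilon_n\}})$ tends to $1$ uniformly on $\mathcal H_n$. Let $e$ be an orthonormal basis for it. Then $|\lambda|\to1$ as stated, and $|e|=(1+o(1))F_n$. The vector $e'=e1_{\{F_n\le\varepsilon_n\}}$ tends to zero uniformly and $nP(e'e'^\top)=I_p$. Chebyshev's inequality gives $Z_n(ee^\top)\to I_p$, so that $Q_n=(1+o_{\mathbb P}(1))|Z_n(e)|^2$.

Put $d_n=nPe'$. Then $Z_n(e)-d_n=O_{\mathbb P}(1)$, and this difference converges to $N(0,I_p)$ if $d_n$ is bounded. Hence $Q_n\to_{\mathcal L}\chi_p^2$ if and only if $d_n\to0$, which is (N2). The assertion on $\ell_n$ follows from (5). □

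The next lemma adapts to arrays two facts about Gaussian processes. Their local oscillation is nonrandom (Itô and Nisio [8]), and it governs the linear term in the exponent of the tail of the supremum (Talagrand [13]).

**Lemma 4** *Assume (E), (N2) and $R_n=O(1)$.*

*(i) If $\omega=0$, then $Z_n$ is finitely approximable on $\mathcal H_n$ and*
$$\limsup_n\mathbb P\big(\sup\nolimits_{\mathcal H_n}|Z_n|>u\big)\le e^{-u^2/2+o(u)}.$$

*(ii) If $\omega>0$, then both conclusions of (i) fail. More precisely, let each $\mathcal H_n$ be covered by $k$ sets, with $k$ fixed. Along a subsequence one can choose one of these sets $\mathcal C_n$, a point $g_n\in\mathcal C_n$ and a sign $s_n$, all nonrandom, such that*
$$\mathbb P\Big(\sup_{h\in\mathcal C_n}s_nZ_n(h-g_n)\ge\omega/3\Big)\to1.$$

**Proof:** (i) The nets of Lemma 2 and Markov's inequality give finite approximability.

For the tail bound, take the union of a $\delta$-net and a $\delta'$-net. Pass to a subsequence realising the upper limit, along which the process on this union converges to a Gaussian vector $G$. Group the points around those of the $\delta$-net. In each group, the maximum of $G$ has expectation at most $\omega(\delta)$. By Gaussian concentration and Markov's inequality, the upper limit is at most
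$$N(\delta)\exp\big(-(u-\eta-\omega(\delta))_+^2/2\big)+\omega(\delta')/\eta$$
for each $\eta>0$. Let $\delta'\to0$ and then $\eta\to0$. Since $\omega(\delta)$ is arbitrarily small, the bound follows.

(ii) We use twice the inequality $\mathbb E\max_jY_j\le\max_j\mathbb EY_j+(\sum_j\operatorname{Var}Y_j)^{1/2}$.

Fix $\gamma>0$. Cover $\mathcal H_n$ by $N=N(\gamma)$ balls of radius $\gamma$, and put $\delta=\gamma/\sqrt{2N}$. Let $Y_j$ be the supremum of $Z_n(h^\circ-g^\circ)$ over $h$ in the $j$-th ball and $\rho_n(g,h)\le\delta$. By (4),
$$\omega_n(\delta)\le\max_j\mathbb EY_j+\gamma+o(1).$$
So for infinitely many $n$, some ball of radius $2\gamma$ has expected oscillation at least $\omega-2\gamma$. Letting $\gamma\to0$ along a subsequence, we obtain balls $B_n$, with centres $h_n$ and radii tending to zero, and signs $s_n$ such that
$$\mathbb E\sup_{h\in B_n}s_nZ_n(h^\circ-h_n^\circ)\ge\omega/2-o(1).$$

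Intersect $B_n$ with the $k$ given sets. By (4), the supremum over each nonempty piece has variance tending to zero. One of these suprema, say over $B_n\cap\mathcal C_n$, therefore has mean at least $\omega/2-o(1)$, and it is concentrated at its mean. Any $g_n\in B_n\cap\mathcal C_n$ will do, since $Z_n(g_n^\circ-h_n^\circ)\to0$ in $L^2$.

This excludes finite approximability. With $k=1$, it also shows that the upper limit in (i) is at least $\mathbb P(\zeta>u-\omega/3)$. □

#### 3.1.2 The norming constants, and (a) implies (b) and (c)

From now on $P$ and $\mathcal H$ are fixed and satisfy (ND).

**Lemma 5** *Assume (N1). There is $n_0$ such that, for $n\ge m\ge n_0$ and $h\in\mathcal H\setminus\{0\}$,*
$$b_m(h)\le\sqrt{m/n}\;b_n(h),\qquad b_{2n}(h)\le\tfrac32b_n(h). \tag{6}$$
*Every $h\in\mathcal H$ is integrable, and (N2) holds if and only if all of them are centred. Under (E), $nP(F_n1_{\{F_n>\varepsilon\}})\to0$ for each $\varepsilon>0$.*

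**Proof:** The sequence $b_n(h)$ is nondecreasing, hence so is $b_n(h)^2/n=P(h^2\wedge b_n(h)^2)$. For large $n$ and all $h\in\mathcal H_n$,
$$2nP\big((2h/3)^2\wedge1\big)\le8/9+2nP(|h|>1)<1.$$
This proves (6).

Put $\gamma_n=\sup_{m\ge n}\sup_{\mathcal H_m}mP(|h|>1)$, which tends to zero. By (6), each $h\in\mathcal H_n$ satisfies $nP(|h|>(3/2)^j)\le2^{-j}\gamma_n$ for $j\ge0$. Summing over $j$ gives $nP(|h|1_{\{|h|>1\}})\le6\gamma_n$. So every $h$ is integrable, and (N2) is equivalent to $\sup_{h\ne0}n|Ph|/b_n(h)\to0$. Since $b_n(h)=o(n)$ by (6), this means that $Ph=0$ for all $h$.

The last assertion follows by the same summation, using $F_n\le(3/2)^jF_{2^jn}$. □

Under (E) and (N2), finite approximability of $Z_n$ implies $\sup_{\mathcal H_n}|Z_n|=O_{\mathbb P}(1)$. Lemmas 2, 4 and 5 therefore show that, for any admissible choice of $(\varepsilon_n)$,
$$\text{(SD)}\iff\text{(E), (N2), }R_n=O(1)\text{ and }\omega=0. \tag{7}$$

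Assume (a). Lemma 3, applied to the array $V_{t_n}$, gives the marginal limits in (b) and (c). Given a partition of $\mathcal H_n$ into $k$ cells, classify each $t$ according to which cells meet $V_t$. This partitions $\mathfrak T$ into at most $2^k$ classes. Within a class, the oscillation of $\sup_{\mathcal H_n\cap V_t}|Z_n|$ is at most the largest oscillation of $Z_n$ on a cell. Now (5) proves (b), (c) and $\|\ell_n-Q_n\|\to0$ in probability.

#### 3.1.3 Each of (b) and (c) implies (a)

We first note that (N1) follows from the condition
$$\max_{i\le n}h_n(X_i)^2/Z_n(h_n^2)\to0\ \text{ in probability, for every sequence }h_n\in\mathcal H. \tag{8}$$
Indeed, suppose that $h\in\mathcal H_n$ and $nP(|h|>\varepsilon)\ge c$, with $\varepsilon\le1$. With probability at least $1-e^{-c}-1/K$, we have both $a:=\max_i|h(X_i)|>\varepsilon$ and $Z_n(h^2\wedge1)\le K$. On that event $Z_n(h^2)\le Ka^2/\varepsilon^2$, so the ratio in (8) is at least $\varepsilon^2/K$.

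Under (b), Lemma 1 applied to every array $V_{t_n}$ gives (N1) and (N2) for $\mathcal H$. Under (c) we need a version of the theorem of [17] that is uniform in $t$. The strategy of comparing two moments comes from [4, 3, 17]. We include a proof for the sake of uniformity.

**Lemma 6** *If $Q_n(t_n)\to_{\mathcal L}\chi^2_p$ for every sequence $(t_n)$, then (N1) and (N2) hold.*

**Proof:** All estimates below are uniform in $t$.

*Moments.* Since $Q_n\le n$, there is $K\ge2$ with $\mathbb P(Q_n(t)>K^2)\le1/2$ for all $n$ and $t$. Assign the observations to $m$ blocks by independent uniform labels.

If $Q_n(t)>4m^2K^2$, some unit vector $y=(h(X_i))_{i\le n}$ with $h\in V_t$ has $\sum y_i>2mK$. Given the data, each block sum of $y$ has mean greater than $2K$ and variance at most $1/m$. So with conditional probability at least $3/4$ all block sums exceed $K$, and then the statistic $Q$ of every block exceeds $K^2$. Given the labels, the blocks are independent. Hence
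$$\mathbb P(Q_n(t)>4m^2K^2)\le\tfrac43\,2^{-m}.$$
All moments of $Q_n=Q_n(t)$ are thus bounded, and $\mathbb EQ_n\to p$, $\mathbb EQ_n^2\to p(p+2)$.

*An identity.* Let $\Pi$ be the orthogonal projection of $\mathbb R^n$ onto $\{(h(X_i))_i:h\in V_t\}$. Put $l_i=\Pi_{ii}$ and $v_i=\sum_{j\ne i}\Pi_{ij}$. By (ND), the probability that $n-1$ of the vectors $m_t(X_i)$ fail to span $\mathbb R^p$ is exponentially small. As $Q_n$, $l_i$ and $|v_i|$ are at most $n$, we may ignore that event at the cost of $o(1)$ errors. Then
$$Q_n=p+\sum_iv_i=\sum_i(l_i+v_i)^2,$$
and consequently
$$Q_n^2-(p+2)Q_n=-2\sum_il_i^2+\sum_iv_i(Q_n-2v_i-4l_i). \tag{9}$$
We show that the last sum has expectation $o(1)$.

Let $A=\sum_{i=2}^nm_t(X_i)m_t(X_i)^\top$ and
$$s=A^{-1/2}\sum_{i=2}^nm_t(X_i),\qquad x=A^{-1/2}m_t(X_1),\qquad w=(1+|x|^2)^{-1}.$$
Define $x',w'$ in the same way from $X_{n+1}$. For $k\ge0$ put $\mu_k=\mathbb E(w^{k+1}x^{\otimes(2k+1)}\mid X_2,\dots,X_n)$. The $(1,n+1)$ entry of the projection for the sample of size $n+1$ is
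$$\frac{\langle x,x'\rangle}{(1+|x|^2)(1+|x'|^2)-\langle x,x'\rangle^2}=\sum_{k\ge0}(ww')^{k+1}\langle x,x'\rangle^{2k+1}.$$
The terms have a common sign and their sum is bounded by $1$ in absolute value. We may therefore integrate termwise, and the conditional expectation is $\sum_k|\mu_k|^2$. Since $\mathbb EQ_{n+1}\to p$, exchangeability gives
$$n^2\,\mathbb E(|\mu_0|^2+|\mu_1|^2)\to0. \tag{10}$$

From $(I+xx^\top)^{-1}=I-wxx^\top$ we get
$$l_1=w|x|^2,\qquad v_1=w\langle x,s\rangle,\qquad Q_n-2v_1=|s|^2-w\langle x,s\rangle^2+l_1.$$
Therefore
$$v_1(Q_n-2v_1-4l_1)=w\langle x,s\rangle|s|^2-w^2\langle x,s\rangle^3-3w^2|x|^2\langle x,s\rangle .$$
Its conditional expectation given $X_2,\dots,X_n$ is at most $C(1+|s|^3)(|\mu_0|+|\mu_1|)$ in absolute value. As $|s|^2$ has the law of $Q_{n-1}$, the claim follows from (10) and the Cauchy–Schwarz inequality.

*Conclusion.* Taking expectations in (9) gives $\mathbb E\sum_il_i^2\to0$. Since $l_i=\sup_{h\in V_t}h(X_i)^2/Z_n(h^2)$, condition (8) holds, and hence (N1). Lemma 3, applied to every array $V_{t_n}$, gives (N2). □

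Let $Y_n$ be whichever of $\ell_n$, $Q_n$ is assumed to have the Wilks property. We now know that (N1) and (N2) hold. The next step passes from individual functions to the envelope.

**Lemma 7** *Condition (E) holds.*

**Proof:** Let $F_{n,t}$ be the envelope of $\mathcal H_n\cap V_t$. Let $Y_n^x(t)$ be the statistic computed with $X_1$ replaced by a fixed point $x$. Let $d_L$ be the Lévy distance between (possibly defective) distribution functions. We claim the following, for arbitrary sequences $(t_n)$ and $(x_n)$.

(α) If $F_{n,t_n}(x_n)\to0$, then $Y_n^{x_n}(t_n)\to_{\mathcal L}\chi^2_p$.

(β) For each $\varepsilon>0$ there is $\kappa>0$, depending only on $\varepsilon$ and $p$, such that $F_{n,t_n}(x_n)>\varepsilon$ implies $\liminf_nd_L(Y_n^{x_n}(t_n),\chi_p^2)\ge2\kappa$.

Take the basis $e$ of $V_{t_n}$ from Lemma 3. Put $a_n=e(x_n)$ and $\xi_n=\sum_{i=2}^ne(X_i)$. Then $|a_n|=(1+o(1))F_{n,t_n}(x_n)$ and $\xi_n\to_{\mathcal L}N(0,I_p)$. Claim (α) follows from Lemma 3 and (T). In (β), we have $|a_n|\ge\varepsilon/2$ for large $n$.

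For the self-normalised statistic,
$$Q_n^{x_n}(t_n)=(1+o_{\mathbb P}(1))(\xi_n+a_n)^\top(I+a_na_n^\top)^{-1}(\xi_n+a_n).$$
Every subsequential limit is the law of an independent sum $\chi^2_{p-1}+(\zeta\cos\theta+\sin\theta)^2$, with $\theta$ in the first quadrant and $\tan\theta\in[\varepsilon/2,\infty]$. These laws form a compact set. Their variances are $2p-2\sin^4\theta$, so none is $\chi_p^2$. This proves (β) for $Q_n$.

For empirical likelihood, take $h=\xi_n^\top e$ in the supremum. On the event $\langle\xi_n,a_n\rangle>|\xi_n||a_n|/2$,
$$\ell_n^{x_n}(t_n)\ge|\xi_n|^2+2\log(1+\varepsilon|\xi_n|/4)-o_{\mathbb P}(1).$$
In the limit this event has probability $c_p>0$ and is independent of $|\xi_n|$. Thus
$$\liminf_n\mathbb P(\ell_n^{x_n}(t_n)>y+1)\ge c_p\,\mathbb P\big(\chi_p^2+2\log(1+\varepsilon\chi_p/4)>y+1\big).$$
For large $y$ the right side exceeds $2\,\mathbb P(\chi_p^2>y)$, because $\mathbb P(\chi^2_p>y-K)/\mathbb P(\chi_p^2>y)\to e^{K/2}$ for every $K$. This proves (β) for $\ell_n$.

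Now suppose that $nP(F_n>\varepsilon)\ge2c>0$ along a subsequence. Take partitions of $\mathfrak T$ as in the definition of finite approximability, with tolerance $\eta<\min\{\kappa,\kappa^2c/(1+c)\}$. Choose a representative $t_{n,j}$ in each cell. By Lemma 3 there is $\varepsilon_n'\to0$ with $nP(\max_jF_{n,t_{n,j}}>\varepsilon'_n)\to0$. So the set
$$B_n=\{F_n>\varepsilon,\ \max\nolimits_jF_{n,t_{n,j}}\le\varepsilon_n'\}$$
eventually has $\beta_n:=nP(B_n)\ge c$.

For $x\in B_n$, let $t(x)$ be the first index, in a fixed enumeration of $\mathfrak T$, with $F_{n,t}(x)>\varepsilon$. Let $t'(x)$ be the representative of its cell. By (α) and (β), for large $n$ and all $x\in B_n$, the laws of $Y_n^x(t(x))$ and $Y_n^x(t'(x))$ are at Lévy distance more than $\kappa$. These variables therefore differ by more than $\kappa$ with probability at least $\kappa$.

Let $N$ count the $i\le n$ for which $X_i\in B_n$ and $|Y_n(t(X_i))-Y_n(t'(X_i))|>\kappa$. Then $\mathbb EN\ge\kappa\beta_n$ and $\mathbb EN^2\le\beta_n+\beta_n^2$. Hence
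$$\mathbb P(N>0)\ge\kappa^2c/(1+c)>\eta,$$
which contradicts the choice of the partition. □

The Wilks property gives $\|Y_n\|=O_{\mathbb P}(1)$, so $R_n=O(1)$ by Lemma 2. Suppose that $\omega>0$. Comparing tails, we find $y>0$ and $\eta\in(0,1)$ with
$$\mathbb P\big(\zeta+\omega/3>\sqrt{y+1}\big)>\mathbb P(\chi_p^2>y)+\eta. \tag{11}$$
Take partitions of $\mathfrak T$ with tolerance $\eta$. Apply Lemma 4(ii) to the sets $\mathcal H_n\cap\bigcup_{t\in S}V_t$, where $S$ runs through the cells. By (5), along a subsequence some cell $S_n$ satisfies
$$\sup_{t\in S_n}Y_n(t)\ge(s_nZ_n(g_n)+\omega/3)_+^2-o_{\mathbb P}(1),\qquad s_nZ_n(g_n)\to_{\mathcal L}\zeta .$$
But the Wilks property gives $\mathbb P(\sup_{S_n}Y_n>y+1)\le\mathbb P(\chi^2_p>y)+\eta+o(1)$. This contradicts (11). So $\omega=0$, and (7) proves (a).

#### 3.1.4 Condition (a) implies (1), (d) and (e)

By Lemma 5 we may choose $\varepsilon_n$ so that also $nP(F_n1_{\{F_n>\varepsilon_n\}})\to0$. Then $nP\sup_{\mathcal H_n}|h-h^\circ|\to0$. So $h$ and $h^\circ$ are interchangeable, up to $o(1)$, in the unconditional expectations
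$$\mathcal R_m(\mathcal G)=\mathbb E\sup_{f\in\mathcal G}\Big|\sum_{i\le m}r_if(X_i)\Big|\quad(m\le n),\qquad\mathcal R^*(\mathcal G)=\mathbb E\sup_{f\in\mathcal G}\Big|\sum_{j\le n}r_jf(X_j^*)\Big|.$$
Let $\mathcal D_{n,\delta}=\{h-g:\rho_n(g,h)\le\delta\}$. Symmetrisation gives $\mathcal R_n(\mathcal H_n)=O(1)$ and $\mathcal R_n(\mathcal D_{n,\delta})\le2\omega_n(\delta)+o(1)$. The first inequality in (6), together with the monotonicity of $\mathcal R_m$ in $m$ for the small values of $m$, yields
$$\mathcal R_m(\mathcal H_n)\le C\sqrt{m/n},\qquad0\le m\le n.$$

We now use the layer decomposition underlying the multiplier inequality [14, Lemma 2.9.1]. Let $N_k$ be the number of indices resampled at least $k$ times, so that $\mathbb EN_k\le n/k!$. Given the resampled indices, their $k$-th occurrences form an i.i.d. sample of size $N_k$ from $P$. Thus $\mathcal R^*(\mathcal G)\le\sum_k\mathbb E\,\mathcal R_{N_k}(\mathcal G)$, and
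$$\mathcal R^*(\mathcal H_n)\le C,\qquad\mathcal R^*(\mathcal D_{n,\delta})\le\sum_{k\ge1}\min\big\{2\omega_n(\delta)+o(1),\ C/\sqrt{k!}\big\}.$$
Conditional symmetrisation gives
$$\mathbb E\sup_{\mathcal H_n}|Z_n^*|=O(1),\qquad\lim_{\delta\downarrow0}\limsup_n\mathbb E\sup_{\mathcal D_{n,\delta}}|Z_n^*|=0. \tag{12}$$
With contraction it also gives $\mathbb E\sup_{\mathcal H_n}|Z_n^*((h^\circ)^2)|\le C\varepsilon_n$. Since $\sup_{\mathcal H_n}|P_nh|=O_{\mathbb P}(1/n)$, both $\sigma_n(h)^2$ and $\sum_j(h(X_j^*)-P_nh)^2$ tend to $1$ uniformly on $\mathcal H_n$, in probability. By (T), for either choice of $Y_n^*$,
$$Y_n^*=\sup_{\mathcal H_n}Z_n^*(h)^2+o_{\mathbb P}(1). \tag{13}$$

Restrict $Z_n$ and $Z_n^*$ to a $\delta$-net of bounded size. By (3) and polarisation, the conditional covariances of $Z_n^*$ are $nP(g^\circ h^\circ)+o_{\mathbb P}(1)$. Its summands are uniformly negligible. Along any subsequence on which these covariances converge, $Z_n$ and, conditionally in probability, $Z_n^*$ therefore have the same Gaussian limit $G$ on the net.

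Let $\delta\to0$, using (12) and $\omega=0$. By (5) and (13), the Lévy distance between the bootstrap law of $(Y_n^*)^{1/2}$ and the law of $\|\ell_n\|^{1/2}$ tends to zero in probability.

A centred Gaussian vector with unit variances satisfies [2, Corollary 2.1]
$$\sup_x\mathbb P\big(\big|\max_j|G_j|-x\big|\le\eta\big)\le4\eta\,(1+\mathbb E\max_j|G_j|).$$
Here $\mathbb E\max_j|G_j|\le\limsup R_n$, whatever the net. Consequently
$$\lim_{\eta\downarrow0}\limsup_n\sup_x\mathbb P\big(\big|\|\ell_n\|^{1/2}-x\big|\le\eta\big)=0,$$
and the first assertion of (1) follows.

For small $\eta>0$, with probability tending to one, $c_n^*(\alpha)$ then lies between the quantiles of $\|\ell_n\|$ of orders $1-\alpha\pm\eta$. The atoms of $\|\ell_n\|$ vanish uniformly, so the second assertion follows. Finally, (1), (5) and Lemma 4(i) give (d) and (e).

#### 3.1.5 Each of (d) and (e) implies (a)

When $\sigma_n(h)>0$, let $y(h)\in\mathbb R^n$ be the unit vector with coordinates $(h(X_i)-P_nh)/\sigma_n(h)$. Let $\mathcal Y_n$ be the set of these vectors. Almost surely it is nonempty for large $n$, since a nonzero centred function is nonconstant. Put
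$$\tau_n=\sup_{y\in\mathcal Y_n}\max_i|y_i|,\qquad\mathcal Y_{n,\delta}=\{y-y':y,y'\in\mathcal Y_n,\ |y-y'|<\delta\}.$$
For $A\subset\mathbb R^n$ let $\operatorname{rad}(A)=\mathbb E_r\sup_{y\in A}|\sum_ir_iy_i|$.

**Lemma 8** *Fix the data, and let $Y_n^*$ be $\|\ell_n^*\|$ or $\|Q_n^*\|$. Suppose that, along a subsequence, $\mathcal Y_n\neq\emptyset$ and $\limsup_n\mathbb P^*(Y_n^*>u^2)\le e^{-u^2/2+o(u)}$. Along it,*
$$\tau_n\to0,\qquad\operatorname{rad}(\mathcal Y_n)=O(1),\qquad\lim_{\delta\downarrow0}\limsup_n\operatorname{rad}(\mathcal Y_{n,\delta})=0 .$$

**Proof:** Consider the *empirical array*, formed by the uniform law on $\{1,\dots,n\}$ and the functions $i\mapsto h(X_i)-P_nh$. A nonzero such function has at least two nonzero values, so §3.1.1 applies. Let $I_1,\dots,I_n$ be the resampled indices.

If $Y_n^*=\|\ell_n^*\|$, Lemma 1 gives (N1) for this array. The quantity in (N1) is now an integer, so it is eventually zero. For large $n$ the normalised class is then $\mathcal Y_n$, and $\tau_n\to0$.

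If $Y_n^*=\|Q_n^*\|=\sup_{\mathcal Y_n}(\sum_jy_{I_j})^2$, suppose that for infinitely many $n$ some $y\in\mathcal Y_n$ has a coordinate $y_i\ge\varepsilon$. The index $i$ is drawn exactly $k\ge1$ times with probability tending to $e^{-1}/k!$. Given this, the sum over the other draws has mean at least $-1$ and variance at most $1$. So for large $k$,
$$\limsup_n\mathbb P^*\big(Y_n^*>(k\varepsilon-4)^2\big)\ge3/(4e\,k!).$$
This contradicts the hypothesis, as $\log k!=o(k^2)$. Again $\tau_n\to0$.

In both cases the array satisfies (E) and (N2), its normalised class is $\mathcal Y_n$, and no truncation is needed. Lemmas 2 and 4 give $R_n=O(1)$ and $\omega=0$ for the array.

It remains to compare with Rademacher sums. The law of the vector with coordinates $c_i=\sum_{j:I_j=i}r_j$ is invariant under sign changes, and $\mathbb E|c_i|\ge(1-1/n)^{n-1}\ge1/e$. By Jensen's inequality and symmetrisation, every set $A$ of vectors with zero sum satisfies
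$$\operatorname{rad}(A)\le e\,\mathbb E\sup_A\Big|\sum_jr_jy_{I_j}\Big|\le2e\,\mathbb E\sup_A\Big|\sum_jy_{I_j}\Big|.\qquad\square$$

Assume (d) or (e). Every subsequence has a further subsequence along which the hypothesis of Lemma 8 holds almost surely. Indeed, by monotonicity it suffices to consider integer values of $u^2$. Hence, for every sequence $\delta_n\to0$,
$$\tau_n=o_{\mathbb P}(1),\qquad\operatorname{rad}(\mathcal Y_n)=O_{\mathbb P}(1),\qquad\operatorname{rad}(\mathcal Y_{n,\delta_n})=o_{\mathbb P}(1). \tag{14}$$
We have to replace the random norming in (14) by the nonrandom one.

*Step 1: individual functions.* We have $|h(X_i)|\le\tau_n\sigma_n(h)+|P_nh|$, and so
$$\sup_{h\in\mathcal H}\max_{i\le n}h(X_i)^2/Z_n(h^2)\le(\tau_n+n^{-1/2})^2. \tag{15}$$
Thus (8) and (N1) hold. Lemma 5 and the centring assumption give (N2). By Lemma 3, every nonrandom sequence $h_n\in\mathcal H_n$ satisfies
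$$\sigma_n(h_n)\to1\ \text{ in probability},\qquad Z_n(h_n)\to_{\mathcal L}\zeta. \tag{16}$$

*Step 2: comparison with a second sample.* Let $\sigma'_n$ and $Z_n'$ be computed from $X_{n+1},\dots,X_{2n}$. Put
$$U_n=\sup_{y\in\mathcal Y_{2n}}\Big|\sum_{i\le n}(y_i-y_{n+i})\Big|,\qquad\tilde U_n=\sup_{y\in\mathcal Y_{2n}}\Big|\sum_{i\le n}(y_i^2-y_{n+i}^2)\Big|.$$
Exchanging $X_i$ with $X_{n+i}$ exchanges the corresponding coordinates of every $y(h)$. So the laws of $U_n$ and $\tilde U_n$ are unchanged when signs $r_i$ are inserted in the sums. After this insertion, their conditional expectations are at most $2\operatorname{rad}(\mathcal Y_{2n})$ and, by contraction, $C\tau_{2n}\operatorname{rad}(\mathcal Y_{2n})$. Hence $U_n=O_{\mathbb P}(1)$ and $\tilde U_n=o_{\mathbb P}(1)$.

Each $y=y(h)\in\mathcal Y_{2n}$ has sum zero and norm one. Therefore, uniformly,
$$\frac{\sigma_n(h)^2}{\sigma_{2n}(h)^2}=\sum_{i\le n}y_i^2-\frac1n\Big(\sum_{i\le n}y_i\Big)^2=\frac12+o_{\mathbb P}(1),$$
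and the same holds for $\sigma'_n$. It follows that, uniformly on $\mathcal H$,
$$\sigma_n(h)=(1+o_{\mathbb P}(1))\,\sigma'_n(h),\qquad|Z_n(h)-Z_n'(h)|\le O_{\mathbb P}(1)\,\sigma_n'(h). \tag{17}$$
Both relations are trivial when $\sigma_{2n}(h)=0$.

Let $\hat h_n\in\mathcal H_n$ depend measurably on $X_1,\dots,X_n$. By independence and (16), $\sigma'_n(\hat h_n)\to1$ in probability and $Z'_n(\hat h_n)=O_{\mathbb P}(1)$. By (17), the same holds for $\sigma_n(\hat h_n)$ and $Z_n(\hat h_n)$. Taking near maximisers of $|\sigma_n-1|\wedge1$ and of $|Z_n|\wedge n$, we obtain
$$\sup_{\mathcal H_n}|\sigma_n(h)-1|=o_{\mathbb P}(1),\qquad\sup_{\mathcal H_n}|Z_n(h)|=O_{\mathbb P}(1). \tag{18}$$
Consequently
$$\max_{i\le n}F_n(X_i)\le\tau_n\sup_{\mathcal H_n}\sigma_n+n^{-1}\sup_{\mathcal H_n}|Z_n|=o_{\mathbb P}(1),$$
which is (E). Lemma 2 now gives $R_n=O(1)$.

*Step 3: equicontinuity.* With probability tending to one, for all $h\in\mathcal H_n$ and $i\le n$,
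$$h^\circ(X_i)=\sigma_n(h)y_i(h)+c_n(h),\qquad\text{where }\sup_{\mathcal H_n}|c_n|=O_{\mathbb P}(1/n).$$
By (14) and (18), the vector $(h^\circ(X_i)-y_i(h))_{i\le n}$ has Euclidean norm $o_{\mathbb P}(1)$ and Rademacher sum $o_{\mathbb P}(1)$, uniformly in $h$.

Let $\delta_n\to0$. By (3) there is $\delta_n'\to0$ such that, with probability tending to one, $\rho_n(g,h)\le\delta_n$ implies $|y(h)-y(g)|<\delta'_n$. So (14) gives
$$S_n:=\sup_{\rho_n(g,h)\le\delta_n}\sum_{i\le n}r_i(h^\circ-g^\circ)(X_i)\to0\quad\text{in probability}.$$
By (4), $\operatorname{Var}S_n\to0$, and hence $\mathbb ES_n\to0$. Symmetrisation gives $\omega_n(\delta_n)\le2\,\mathbb ES_n\to0$. As $(\delta_n)$ is arbitrary, $\omega=0$. By (7), (a) holds, and Theorem 1 is proved. □

### 3.2 Proof of Theorem 2

For $f\in\mathcal F$ we have $b_n(f)\le\sqrt n$ and $b_n(f)/\sqrt n\to1$. If $\mathcal F$ is totally bounded in $L^2(P)$, it is uniformly square integrable, and this convergence is uniform. With $\mathbb G_n=\sqrt n(P_n-P)$ we then have, uniformly on $\mathcal F$,
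$$Z_n(f/b_n(f))=(1+o(1))\,\mathbb G_n(f). \tag{19}$$

Assume (i). The centred Donsker class $\mathcal F$ is totally bounded, and $P(F>x)=o(x^{-2})$ [14, Corollary 2.3.13]. Together with (19), this gives (SD). Then (5) and the continuous mapping theorem give (ii) and (iii), with the stated limit.

Assume (SD). For fixed $f,g\in\mathcal F$, dominated convergence gives
$$\rho_n\big(f/b_n(f),\,g/b_n(g)\big)\to\|f-g\|_{L^2(P)}.$$
The bound on the size of the nets in Lemma 2 therefore shows that $\mathcal F$ is totally bounded. The last convergence is then uniform. By (19), $R_n=O(1)$ and $\omega=0$, the process $\mathbb G_n$ is asymptotically equicontinuous on $\mathcal F$. This is (i).

Finally, assume (ii) or (iii). The marginal limits are $\chi^2_p$, by the implication from (i) applied to a single $t$. So the Wilks property holds, and Theorem 1 gives (SD). □

### 3.3 Proof of Theorem 3

*Necessity.* Theorem 1 gives (SD), and Lemma 8 gives $\tau_n\to0$ almost surely. We claim that
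$$\sum_nP(F_n>1)<\infty. \tag{20}$$
Otherwise the independent events $A_n=\{F_n(X_n)>1\}$ occur infinitely often, almost surely. On $A_n$ choose $\hat h_n\in\mathcal H_n$, as a function of $X_n$, with $|\hat h_n(X_n)|>1$. Let $B_n=A_n\cap\{\sum_{i<n}\hat h_n(X_i)^2\le2\}$. By Lemma 2, for large $n$,
$$\mathbb P(B_n\mid X_n,X_{n+1},\dots)\ge\tfrac12\,1_{A_n}.$$
Decomposing according to the last $n\in[N,N']$ for which $A_n$ occurs, we get, for large $N$,
$$\mathbb P\Big(\bigcup_{n=N}^{N'}B_n\Big)\ge\frac12\,\mathbb P\Big(\bigcup_{n=N}^{N'}A_n\Big).$$
So $B_n$ occurs infinitely often with probability at least $1/2$. On $B_n$ the left side of (15) is at least $1/3$, which contradicts $\tau_n\to0$. This proves (20).

Fix $h\ne0$, and write $b_n=b_n(h)$ and $v_n=b_n^2/n=P(h^2\wedge b_n^2)$. By (6), for large $n$,
$$v_{2n}-v_n\le b_{2n}^2P(|h|>b_n)\le\tfrac94\,v_n\,nP(|h|>b_n).$$
The sequence $P(|h|>b_n)$ is nonincreasing, and it is summable by (20). Hence $\sum_j2^jP(|h|>b_{2^j})<\infty$, and $v_{2^j}$ is bounded. Since $b_n\to\infty$, we obtain $Ph^2<\infty$.

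By Theorem 2, $\mathcal F$ is Donsker. Finally $F_n\ge F/\sqrt n$, so (20) gives $PF^2<\infty$.

*Sufficiency.* Almost surely, $\max_{i\le n}F(X_i)=o(\sqrt n)$, $\sup_{\mathcal F}|P_nf|\to0$ and $\sup_{\mathcal F}|P_nf^2-1|\to0$. The last statement holds because the square of a Donsker class with square integrable envelope is Glivenko–Cantelli [14, Lemma 2.10.14]. Thus $\sigma_n(f)/\sqrt n\to1$ uniformly, and the empirical array satisfies (E) and (N2).

By the almost sure theorem of Giné and Zinn ([5], [14, Theorem 3.6.2]), the bootstrap law of $\sup_{\mathcal F}|Z_n^*|/\sqrt n$ converges almost surely to that of $\sup_{\mathcal F}|\mathbb G|$. This gives the stated limit for $\|Q_n^*\|$. Lemma 2, applied to the empirical array, gives it for $\|\ell_n^*\|$. By Theorem 2, this limit is also the limit law of $\|\ell_n\|$. It has the required tail by (5) and Lemma 4(i). □

### 3.4 Proof of Proposition 1

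The probability $P(m_t=0)$ is at most the largest atom of $X$, so (ND) holds. Put $g_t(x)=(1-e^{-tx})/t\in[0,x]$ and $s_t^2=\operatorname{Var}g_t(X)$. Then $\mathcal F=\{\pm f_t\}$, where $f_t=(g_t-Pg_t)/s_t$. Let $X'$ be an independent copy of $X$. As $t\downarrow0$, $|g_t(X)-g_t(X')|$ increases to $|X-X'|$. So $s_t\ge s_1>0$, and $s_t\to\infty$ if $\mathbb EX^2=\infty$.

If $\mathbb EX^2<\infty$, the linearly ordered class $\{g_t\}$ is VC-subgraph with a square integrable envelope, hence Donsker. The Donsker property and the integrability of the envelope are preserved by centring and by multiplication by bounded constants. Theorems 2 and 3 apply.

If $\mathbb EX^2=\infty$, then $f_t(X)-f_t(X')\to0$ almost surely, while its second moment equals $2$. So $\mathcal F$ is not uniformly square integrable, hence not Donsker. By Theorem 2, (SD) fails. □

### 3.5 Proof of Proposition 2

The law of $m_t$ is symmetric, has no atom at zero and does not depend on $t$. For $x\ge1$ we have $P(|m_t|>x)=1/(2x^2)$. So (ND) holds, and $m_t$ is centred with infinite variance. In particular the conditions of Theorem 3 fail.

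The common norming constant satisfies $b_n^2\sim\frac12n\log n$. Since $F_n\le R/b_n$, condition (E) holds. Truncation at $b_n$ shows that $\sum_{i\le n}R_i^2/b_n^2=O_{\mathbb P}(1)$.

Let $z_n(t)=\sum_{i\le n}R_i\cos(\Theta_i+tU_i)/b_n$ for $t\in[0,1]$. Then
$$\mathbb E\Big(\int_0^1z_n'(t)^2\,dt\ \Big|\ R_1,\dots,R_n\Big)=\frac{\mathbb EU^2}{2b_n^2}\sum_{i\le n}R_i^2=O_{\mathbb P}(1).$$
By the Cauchy–Schwarz inequality, $|z_n(t)-z_n(s)|\le O_{\mathbb P}(1)\sqrt{|t-s|}$ uniformly in $s$ and $t$. Since $\mathcal H_n=\{\pm m_t/b_n\}$, this gives finite approximability, and (SD) holds. □
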